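# On the largest admissible order of the Markov chain bootstrap

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* Primary 62G09, 62M10; secondary 60J10, 60F05.
*Keywords and Phrases.* Bootstrap, Markov chain approximation, curse of dimensionality, Rényi entropy, forward and backward martingales, weak dependence.
*Short title.* Order of the Markov chain bootstrap.

ABSTRACT. A Markov chain bootstrap continues a series by copying the successor of an observation whose recent past, its context, agrees with the current one. We show that it can remain valid until the sample has almost no repeated contexts left. Let $R_n$ be $n^2$ times the probability that two independent contexts coincide. We consider exponentially $\beta$-mixing processes, subject to two upper bounds on symbol and recurrence probabilities, and contexts that asymptotically capture the relevant past. The bootstrap is then consistent for smooth functions of means of bounded variables whenever $R_n$ exceeds a fixed power of $\log n$. It merely rotates the sample if $R_n=o((\log n)^{-2})$. No Markov property and no continuity of the transition probabilities are assumed. For a class of categorical series that includes Hölder Gibbs measures on the full shift, the critical order is $2\log n/H_2$, where $H_2$ is the Rényi entropy rate. This is at least twice the order at which estimation of the block distribution breaks down. In this class the order may also be chosen from the data.

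## 1. INTRODUCTION

Resampling a time series requires a decision on how its dependence is to be imitated. Block methods, such as those of Künsch (1989) and Politis and Romano (1994), copy long stretches of the data and need no model. Model-based methods fit a dependence mechanism and simulate from it. The basic nonparametric example is the Markov chain bootstrap of order $L$. It looks for places in the sample where the last $L$ generated values occur, exactly or approximately, and continues from one of them. Versions were studied by Rajarshi (1990), Lall and Sharma (1996), Paparoditis and Politis (2002) and Horowitz (2003). The matched-block bootstrap of Carlstein, Do, Hall, Hesterberg and Künsch (1998) combines both ideas.

Neumann (1997) asked what remains of such a method when the process is not Markovian. He showed that a fixed order suffices for certain nonparametric statistics, whose first-order behaviour does not react to weak dependence. A sample mean does react, and the obvious remedy is to raise the order. Neumann argued that the bootstrap then necessarily meets the curse of dimensionality, as a nonparametric estimator does.

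The subsequent theory known to us stays within this limit. Bühlmann and Wyner (1999) and Ferrari and Wyner (2003) use contexts of growing length whose transition laws can be estimated. Collet, Duarte and Galves (2005) treat chains of infinite order with a sufficiently fast exponential continuity rate. Their order is below $\log n/(5\log(1/\delta))$, where $\delta$ bounds the positive transition probabilities from below. Levina and Bickel (2006) prove consistency of window distributions for random fields and name the choice of the window size as an open problem. For a categorical series with Shannon entropy rate $H_1$, the distribution of $L$-blocks cannot be estimated by its empirical version beyond $L\approx\log n/H_1$; see Marton and Shields (1994).

In the present paper we show that the limit of the bootstrap lies elsewhere. Under exponential $\beta$-mixing, two upper bounds on symbol and recurrence probabilities, and a condition that the contexts are not too coarse, *a polylogarithmic number of coincidences between contexts in the whole sample is enough*. The criterion has the same form for categorical and for binned real-valued data, and for fixed and growing orders.

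For the categorical series of Section 3, every order $L\to\infty$ with
$$L\le\frac{2\log n-(a+1)\log\log n}{H_2}$$
is valid, where $a$ is an absolute constant and $H_2\le H_1$ is the Rényi entropy rate of order two. At orders above $(2+\varepsilon)\log n/H_2$ the bootstrap only rotates the data. In the upper part of the valid range almost every context is seen once, so almost every estimated transition law is a point mass.

The value $2\log n/H_2$ is known as the length of the longest repeat; see Arratia and Waterman (1985) and Collet, Giardinà and Redig (2009). It is also the critical read length in shotgun assembly; see Motahari, Bresler and Tse (2013). Thus the negative half of our result is familiar. The contribution is that nothing goes wrong earlier.

Our results are of first order and concern smooth functions of means of bounded variables. They leave open a polylogarithmic window in the number of coincidences. Section 2 describes the method and states the main theorem, and Section 3 contains applications. All proofs are in the Appendix.

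## 2. The Markov chain bootstrap with rarely repeated contexts

Our basic assumption is the following.

**(A1)** $\{X_t:t\in\mathbb Z\}$ is strictly stationary with values in a Polish space, and its $\beta$-mixing coefficients $\beta(k)$ decay exponentially.

Let $Q_n$ be a measurable map into an alphabet of $A_n$ symbols, $2\le A_n<\infty$, and put $Y_t=Q_n(X_t)$. Let $L=L_n\ge1$, with $L_n=O(\log n)$ unless stated otherwise. The *context* at time $t$ and its law are
$$C_t=(Y_{t-L+1},\dots,Y_t),\qquad \pi(x)=P(C_0=x).$$
We observe $X_1,\dots,X_n$ and the necessary presample values.

Arrange the positions $1,\dots,n$ on a circle. The *cell* of $i$ is the set of positions $j$ with $C_j=C_i$. A position is *repeated* if its cell has more than one element. Draw $I_0$ uniformly and, for $t\ge0$,

$$\text{draw }J_t\text{ uniformly from the cell of }I_t,\qquad I_{t+1}=J_t+1 \pmod n. \tag{2.1}$$

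The bootstrap series is $X_t^*=X_{I_t}$. For categorical data with $Y_t=X_t$, this is the usual chain of order $L$ with empirical transition frequencies, apart from the one transition that closes the circle. The chain $\{I_t\}$ is stationary. We write $P^*$ and $E^*$ for its law given the data.

Let $f_t=f(X_{t-r},\dots,X_t)$, where $r$ is fixed and $f$ is bounded and measurable with values in $\mathbb R^d$. Put
$$\bar f=n^{-1}\sum_{t=1}^nf_t,\qquad \bar f^*=n^{-1}\sum_{t=1}^nf_{I_t}.$$
Under (A1), $\sqrt n(\bar f-Ef_0)$ converges in law to $N(0,\Sigma)$, where $\Sigma=\sum_k\operatorname{cov}(f_0,f_k)$. We call the bootstrap *consistent* if the conditional law of $\sqrt n(\bar f^*-\bar f)$ converges weakly in probability to the same limit. By the delta method, this covers continuously differentiable functions of $\bar f$.

Two quantities describe the frequency of repeats:
$$R_n=n^2\sum_x\pi(x)^2,\qquad \lambda=\lambda_n=\sum_x\pi(x)\min\{1,n\pi(x)\}.$$
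Roughly, $R_n$ counts coinciding pairs, $\lambda$ is the proportion of repeated positions, and $\ell=1/\lambda$ is the distance between them. Separating the terms with $n\pi(x)\le1$ from the others gives
$$n\lambda\le R_n,\qquad\text{and}\qquad n\lambda\ge\sqrt{R_n/2}\quad\text{if }R_n\ge2. \tag{2.2}$$

We assume, for all large $n$:

**(A2)** For some $\gamma>0$ and all symbols $y$, $\;P(Y_1=y\mid X_0,X_{-1},\dots)\le\theta:=A_n^{-\gamma}$ almost surely.

**(A3)** $\sup_{s\ge1}P(C_0=C_s)\le C\max_x\pi(x)$.

Both conditions keep the process from lingering in a context. The information that the context misses is measured by
$$\delta_n=\|V_0-E(V_0\mid C_0)\|_2,\qquad V_0=\sum_{j\ge1}E(f_j-Ef_0\mid X_0,X_{-1},\dots).$$
The series converges in $L^2$ by (A1). Hence $\delta_n\to0$ whenever the contexts asymptotically generate the past. No rate will be required.

Throughout, $C$ denotes a constant, and $\Lambda$ denotes $(\log n)^c$ with an absolute constant $c$. Both may change from place to place, and inequalities are meant for large $n$.

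**2.1. Failure of a natural attempt.** The usual proof of validity compares the estimated transition laws with the true ones and then couples the two chains. If $\lambda\to0$, there is nothing to compare. The chain (2.1) runs along the sample for about $\ell$ steps and then jumps to a place dictated by an accidental coincidence. It resembles a block bootstrap, but its jump points are fixed once and for all, and they depend on the values being resampled.

One might instead bound the mixing time by a Poincaré inequality. Such an inequality ignores the direction of the motion and charges $\ell^2$ steps for a stretch of length $\ell$. This exceeds the length of the bootstrap series once $\ell>\sqrt n$, whereas we have to reach $\ell=n/\Lambda$.

**2.2. Forward and backward martingales.** For functions on the circle, let $\bar g$ be the average, and let $\|g\|$ and $\langle g,g'\rangle$ refer to the uniform distribution. Let $\Pi g$ be the average of $g$ over cells, and put
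$$\nabla u(i)=u(i-1)-u(i),\qquad S_N(g)=\sum_{t=1}^Ng(I_t).$$
The norm in $L^2(P^*)$ is $\|\cdot\|_*$.

**Lemma 2.1.** *If $\Pi z=0$, then $\|S_N(z)\|_*=\sqrt N\|z\|$. For every $u$,*
$$\|S_N(\nabla u)\|_*\le2\sqrt N\,\|u-\Pi u\|+2\|u\|.$$

The proof uses martingales in both directions of time. Reversing time is the device of Neumann (1997, Subsection 2.2), and combining the two directions goes back to Lyons and Zheng (1988).

Since $u-\Pi u$ vanishes at unrepeated positions, running along the sample costs nothing. It remains to write a given $g$ as $z+\nabla u$ economically. This is a transport problem on a cycle with random chords, a graph of the type studied by Bollobás and Chung (1988).

**Proposition 2.1.** *Suppose that (A1) and (A3) hold and that $n\lambda\ge(\log n)^4$. Then $\{1,\dots,n\}$ can be divided into nonrandom intervals $B$, called sections, whose lengths differ by at most one and lie between $\ell$ and $\Lambda\ell$, such that the following holds with probability $1-O(n^{-5})$. Each section contains at most $\Lambda$ repeated positions, and for all $N\ge1$ and all $g$ with $\bar g=0$,*
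$$E^*S_N(g)^2\le\Lambda(N+\ell)[g]^2,\qquad [g]^2=\frac1n\sum_Bs_B(g)^2, \tag{2.3}$$
*where $s_B(g)$ is the largest absolute sum of $g$ over a subinterval of $B$.*

The bound (2.3) implies that the chain, observed at a suitable random time, forgets its starting point within $\Lambda\ell$ steps. This reduces consistency to the variance over a slightly longer horizon.

To identify that variance, we average over the data and the walk together, as is customary for walks on random digraphs; see Bordenave, Caputo and Salez (2018). If repeats are frequent, we show that the martingale part of $f_t$, in the sense of Gordin (1969), stays nearly uncorrelated along the walk. If repeats are rare, we use that stretches without repeats can be permuted without changing the graph.

Let $d_{BL}$ be the bounded Lipschitz distance between laws.

**Theorem 2.1.** *There is an absolute constant $a\ge2$ such that the following holds under (A1) to (A3), with $L_n=O(\log n)$.*

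*(i) Suppose that $R_n\ge(\log n)^a$, and that either $\delta_n\to0$ or $\lambda_n\le(\log n)^{-a}$. Then the bootstrap is consistent. More precisely, for every $\varepsilon>0$,*
$$P\Big(d_{BL}\big(\mathcal L^*(\sqrt n(\bar f^*-\bar f)),\,N(0,\Sigma)\big)>\varepsilon\Big)=O\big((\log n)^{-2}\big).$$

*(ii) If $R_n=o((\log n)^{-2})$, then with probability tending to one no position is repeated. In that case $\bar f^*=\bar f$ for every bootstrap series.*

The constant $a$ produced by our proof is large, and we have not tried to reduce it. The theorem does not say that a very high order is advisable. It says that overfitting does not destroy first-order validity before the method has almost stopped resampling.

## 3. Choice of the order for general stationary processes

A convenient sufficient condition for (A3) is that, for some $\psi<\infty$,
$$P(F\cap G)\le\psi P(F)P(G)\quad\text{for all }F\in\sigma(X_t:t\le0),\ G\in\sigma(X_t:t\ge1). \tag{3.1}$$

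**3.1. Categorical series.** Let the state space be finite and $Y_t=X_t$. We assume

**(A4)** Conditions (A1) and (3.1) hold, and $P(X_1=y\mid X_0,X_{-1},\dots)\le\theta<1$ almost surely for all $y$.

This includes Gibbs measures with Hölder potentials on the full shift; see Bowen (1975). It also includes hidden Markov models with a finite, irreducible, aperiodic hidden chain and positive emission probabilities.

**Corollary 3.1.** *Under (A4), the limit $H_2=-\lim_{L\to\infty}L^{-1}\log\sum_x\pi(x)^2$ exists and is positive. The bootstrap is consistent if*
$$L_n\to\infty\qquad\text{and}\qquad L_n\le\frac{2\log n-(a+1)\log\log n}{H_2}.$$
*If $L_n\ge(2+\varepsilon)\log n/H_2$ for some $\varepsilon>0$ and $\Sigma\ne0$, it is inconsistent.*

The statistician does not have to know $H_2$, since the repeats can be counted.

**Corollary 3.2.** *Suppose that (A4) holds. Let $\hat L$ be any order chosen from the data such that $\hat L\to\infty$ in probability. Suppose that, with probability tending to one, at least $(\log n)^{a+1}$ positions are repeated at order $\hat L$. Then the bootstrap of order $\hat L$ is consistent.*

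For example, one may take the largest order at which at least $\sqrt n$ positions are repeated.

**3.2. Real-valued series.** Let $X_t\in[0,1]$ have a bounded density, and let $Q_n$ divide $[0,1]$ into $A_n\to\infty$ bins of equal width.

**Corollary 3.3.** *Suppose that (A1) and (3.1) hold and that $A_n^L\le n^2/(\log n)^a$. Then the bootstrap is consistent in each of the following cases:*

*(i) $L\to\infty$;*

*(ii) $L\ge r$ is fixed and the process is Markovian of order at most $L$;*

*(iii) $L$ is fixed and $A_n^L\ge n(\log n)^{a+1}$.*

Thus the number of possible contexts may be almost the square of the sample size.

## Appendix

Let $\tau$ be an even integer of order $\log n$ with $\tau/2>L+r$ and $\beta(\tau/2)\le n^{-20}$. We write w.h.p. for "with probability $1-O(n^{-5})$".

By the coupling lemma of Berbee (1979), the joint law of at most $n$ stretches of the process, separated by at least $\tau/2$ time units, is within $n^{-19}$ in total variation of the product of their laws. After splitting a sum into residue classes modulo $\tau$ or $4\tau$, we can therefore apply the bounds of Hoeffding and Chernoff at the cost of a factor $\Lambda$.

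Put $p=\max_x\pi(x)$. Then $p\le\sqrt{R_n}/n$, and $p\le\lambda$ if $n\lambda\ge1$. By mixing, $C_i$ occurs among $C_1,\dots,C_{i-\tau}$ with probability at most $\lambda+n^{-20}$. The same holds for $C_{i+\tau},\dots,C_n$. With (A3), this gives
$$P(i\text{ is repeated})\le2\lambda+C\tau p+2n^{-20}. \tag{A.1}$$

**Proof of Lemma 2.1.** Given the past of the chain up to $I_t$, the position $J_t$ is uniform on the cell of $I_t$. The law of $(I_t,J_t)$ is symmetric. Hence, given $J_t,I_{t+1},J_{t+1},\dots$, the position $I_t$ is uniform on the cell of $J_t$.

If $\Pi z=0$, it follows that the $z(J_t)$ are forward and the $z(I_t)$ are backward martingale differences. This proves the first assertion. The second follows from the identity
$$S_N(\nabla u)=\sum_{t=1}^Nw(J_{t-1})-\sum_{t=1}^Nw(I_t)+\Pi u(I_0)-\Pi u(I_N),\qquad w=u-\Pi u.\qquad\square$$

**Proof of Proposition 2.1.** With a small constant $c_1$ and a large constant $c_2$, put
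$$m_0=\lfloor n/\tau\rfloor,\qquad s=\lfloor c_1n\lambda/\tau^2\rfloor,\qquad M=\lfloor s/(c_2\log n)\rfloor.$$
Divide the positions into $M$ sections whose lengths differ by at most one. These lengths lie between $\ell$ and $\Lambda\ell$. Each section contains between $m_0/(2M)$ and $2m_0/M$ multiples of $\tau$.

(i) *Repeated positions in a section*

The event that $C_i=C_j$ for some $j$ with $0<|i-j|<\tau$ depends on a window of length at most $3\tau$. It has probability at most $C\tau\lambda$. By Chernoff's bound, w.h.p. it occurs for at most $\Lambda$ positions in each section.

Next let $\mathcal S_i=\{C_j:1\le j\le i-\tau\}$. Then
$$\pi(\mathcal S_i)\le\lambda+\sum_{j=1}^n\pi(C_j)1\{n\pi(C_j)<1\}.$$
The sum has mean at most $\lambda$ and terms below $1/n$, so w.h.p. it is at most $\Lambda\lambda$. By mixing and Markov's inequality, w.h.p. for all $i$,
$$p_i:=P(C_i\in\mathcal S_i\mid X_t,\ t\le i-\tau)\le\pi(\mathcal S_i)+1/n\le\Lambda\lambda.$$
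Along a residue class modulo $\tau$, the exponential of $\sum(1\{C_i\in\mathcal S_i\}-2p_i)$ is a supermartingale. Hence, w.h.p., $C_i\in\mathcal S_i$ holds for at most $\Lambda$ positions in each section. The same argument in reverse time handles matches with $j\ge i+\tau$.

(ii) *An expanding system of chords*

We may treat $C_\tau,C_{2\tau},\dots,C_{m_0\tau}$ as independent. Consider a Poisson number of them, with mean $m_0/2$. W.h.p. this number is at most $m_0$. The counts $N_x$ of the different contexts are then independent Poisson variables with means $\mu_x=m_0\pi(x)/2$, and
$$Ee^{-\lfloor N_x/2\rfloor}\le e^{-c_3\min(\mu_x,\mu_x^2)},\qquad \sum_x\min(\mu_x,\mu_x^2)\ge\frac{n\lambda}{9\tau^2},$$
with an absolute constant $c_3>0$. So w.h.p. there are $s$ disjoint pairs of multiples of $\tau$ with equal contexts.

Choose uniformly one of the ordered systems of $s$ such ordered pairs, and call its pairs *chords*. By exchangeability, the $2s$ endpoints are a sample without replacement from the $m_0$ multiples of $\tau$. Note that $s\le m_0/8$.

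Fix a union of $k\le M/2$ sections. The number of first endpoints in it is hypergeometric with mean at least $sk/(2M)$. Given all first endpoints, at least $m_0/8$ unused multiples of $\tau$ lie outside the union. Chernoff's bounds hold for sampling without replacement (Hoeffding, 1963). Hence, for large $c_2$, at least $k$ chords leave the union, except with probability $n^{-7k}$.

A union bound shows that w.h.p. this holds for all such unions. Also, w.h.p. each section contains at most $C\log n$ endpoints. Let $\Delta$ be the Laplacian of the multigraph on the sections defined by the chords. Cheeger's inequality (Sinclair and Jerrum, 1989) bounds its spectral gap from below by the squared edge expansion divided by twice the maximal degree. The gap is therefore at least $1/\Lambda$.

(iii) *Decomposition of $g$*

Put $y_B=\sum_{i\in B}g(i)$ and solve $\Delta\Phi=y$, which is possible because $\sum_By_B=0$. For a chord joining $i\in B$ to $j\in B'$, let
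$$z(i)=-z(j)=\Phi(B)-\Phi(B'),$$
and let $z=0$ elsewhere. Then
$$\Pi z=0,\qquad \sum_{i\in B}z(i)=y_B,\qquad \sum_iz(i)^2\le\Lambda\sum_By_B^2.$$
For $i\in B$ define $u(i)=-\sum_{j\in B,\,j\le i}(g-z)(j)$. This vanishes at the end of each section, so $g=z+\nabla u$ on the circle.

Let $u_B=\max_B|u|$. Since $u_B\le s_B(g)+\sum_B|z|$, we have $\sum_Bu_B^2\le\Lambda n[g]^2$. By (i),
$$n\|u-\Pi u\|^2\le\sum_{i\text{ repeated}}u(i)^2\le\Lambda n[g]^2.$$
Moreover, $\|u\|^2\le\Lambda\ell[g]^2$ and $\|z\|^2\le\Lambda[g]^2$. Lemma 2.1 now yields (2.3). $\square$

**Proof of Theorem 2.1.** Part (ii) follows from (A.1) and (2.2), because the expected number of repeated positions is at most
$$2R_n+C\tau\sqrt{R_n}+o(1). \tag{A.2}$$

We turn to part (i). Put $\omega=(\log n)^{a_0}$. None of the finitely many exponents hidden in $\Lambda$ below depends on $a_0$, and we choose $a_0$ to exceed all of them by $10$. With $a=40a_0+1$, (2.2) gives $\ell\le n/\omega^{20}$. Set
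$$T=\lceil\omega\ell\rceil.$$

Call $\xi_n$ *negligible* if $P(|\xi_n|>\varepsilon_n)=O((\log n)^{-2})$ for some nonrandom $\varepsilon_n\to0$. This holds if $E|\xi_n|$ or $E\xi_n^2$ is at most $\Lambda/\omega$. By passing to subsequences, we may treat the ranges of $\ell$ and $A_n^L$ below separately.

(i) *Reduction to the horizon $T$*

Let $f$ be real-valued, with $Ef_0=0$, $|f|\le1$ and long-run variance $\sigma^2$. Regard $f$ as the function $i\mapsto f_i$ on the circle, and put $g=f-\bar f$. We shall prove:

(a) $T^{-1}E^*S_T(g)^2-\sigma^2$ is negligible.

(b) $S_T(g)=S'+S''$, where $\max|S'|/\sqrt n$ and $T^{-1}E^*(S'')^2$ are negligible.

We first show that this suffices. By Hoeffding's inequality, w.h.p.
$$\Big|\sum_{i\in\Gamma}f_i\Big|\le\Lambda\sqrt{|\Gamma|}\quad\text{for all intervals }\Gamma\subset\{1,\dots,n\}. \tag{A.3}$$
For any function $y$ on the circle, the Cauchy–Schwarz inequality gives
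$$|\bar y|\le[y]/\sqrt\ell,\qquad[y-\bar y]\le3[y],\qquad[y]^2\le\Lambda\ell\|y\|^2. \tag{A.4}$$
On the event (A.3) and that of Proposition 2.1, we thus have $[g]\le\Lambda$ and
$$E^*S_N(g)^2\le\Lambda(N+\ell)\qquad\text{for all }N. \tag{A.5}$$

Let $\mathsf P$ be the transition operator of $\{I_t\}$. By (2.3) and (A.4), there is an $N_0\le\Lambda\ell$ such that $N_0^{-1}\sum_{t=1}^{N_0}\mathsf P^t$ has norm at most $1/2$ on functions with mean zero. Let $U$ be a sum of $\lceil20\log_2n\rceil$ independent uniform variables on $\{1,\dots,N_0\}$. From any starting point, the law of $I_U$ is within $n^{-10}$ of the uniform law. Also $U\le N_1$ for some nonrandom $N_1\le\Lambda\ell$.

Cut the bootstrap time axis into $\lfloor n/(T+N_1)\rfloor$ blocks of length $T$, each followed by a spacer. The lengths of the spacers are independent copies of $U$, independent of the chain. The block sums are within $n^{-9}$ in total variation of independent copies of $S_T(g)$.

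The spacer sums are centred and have second moments at most $\Lambda\ell$. Nonadjacent ones have covariance $O(n^{-8})$. Their total therefore has variance at most $\Lambda n/\omega$. The unused final stretch has length at most $\Lambda n/\omega$. By (A.5), its sum also has second moment at most $\Lambda n/\omega$.

On the event $\{|S_T(g)|>\varepsilon\sqrt n\}$, (b) eventually gives $|S_T(g)|\le2|S''|$. This yields Lindeberg's condition. Apply (a) and (b), after centring and scaling, to the coordinates of a vector-valued $f$ and to their pairwise sums. We obtain events of probability $1-O((\log n)^{-2})$ such that the bootstrap law converges to $N(0,\Sigma)$ along every sequence of samples in them. This is the assertion.

(ii) *Independent cores*

Let $b\ge\tau$, to be chosen below, and $m=\lfloor n/(b+\tau)\rfloor$. Define the *cores*
$$K_k=\{(k-1)(b+\tau)+\tau+1,\dots,k(b+\tau)\},\qquad k=1,\dots,m.$$
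All other positions are *gap positions*. Their proportion is at most $\eta=\tau/b+2b/n$.

The *data of a core* are the $X_t$ with $t$ in the core or among the $\tau/2$ preceding times. When studying functions of these data, we may assume that the cores are independent and identically distributed.

The *reduced chain* is defined by (2.1) after every gap position has been made a cell of its own. Its transition operator $\mathsf P_\circ$ depends only on the data of the cores.

We shall use the following coupling. Suppose that the positions of some set are made singletons, and that $R$ of them were repeated. The total variation distances between the old and the new jump laws, summed over all positions, are at most $2R$. By stationarity, the two chains can be coupled so that
$$P^*(\text{they differ within }T\text{ steps})\le2TR/n. \tag{A.6}$$

(iii) *Frequent repeats: reduction to martingale differences*

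In steps (iii) to (v) we assume $\ell\le\omega^{20}$, so that $\delta_n\to0$ by hypothesis. Take $b=\lceil\omega T^2\rceil$. Then $T$ and $b$ are bounded by powers of $\log n$, and $T^2\eta\le\Lambda/\omega$. Claim (b) is trivial, with $S''=0$.

For $i$ in a core, let $\mathcal F_i$ and $\mathcal F_{i-1}$ be generated by the data of that core up to times $i$ and $i-1$. Define
$$v_i=\sum_{j=1}^\tau E(f_{i+j}\mid\mathcal F_i),\qquad D_i=\sum_{j=0}^\tau\big\{E(f_{i+j}\mid\mathcal F_i)-E(f_{i+j}\mid\mathcal F_{i-1})\big\},$$
where the conditional expectations refer to the original process. Put $v=D=0$ at gap positions. Both functions are bounded by $\Lambda$.

Write $f=D+\nabla v+\varrho$. At core positions other than the first of a core, $\varrho_i=E(f_{i+\tau}\mid\mathcal F_{i-1})$. Elsewhere $|\varrho|\le\Lambda$. Hence $E\|\varrho\|^2\le\Lambda\eta$. Also $E\bar D^2\le\Lambda/n$. By Lemma 2.1,
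$$T^{-1/2}\|S_T(g)-S_T(D)\|_*\le2\|v-\Pi v\|+2\tau/\sqrt T+2\sqrt T\|\varrho\|+\sqrt T|\bar D|. \tag{A.7}$$
The last three terms are negligible.

For the first term, put $\varphi(C_i)=E(\sum_{j=1}^\tau f_{i+j}\mid C_i)$. Since $\Pi$ is an orthogonal projection,
$$\|v-\Pi v\|^2\le n^{-1}\sum_i(v_i-\varphi(C_i))^2.$$
At core positions, Jensen's inequality gives $\|v_i-\varphi(C_i)\|_2\le C\delta_n+o(1)$. Chebyshev's inequality for the independent cores now shows that the first term of (A.7) is negligible.

Each $\mathcal F_i$ contains at least $\tau/2$ past observations. By martingale convergence, uniformly over core positions, $ED_i^2$ tends to
$$E\{f_0+V_0-E(f_0+V_0\mid X_{-1},X_{-2},\dots)\}^2=\sigma^2.$$
The last equality is the variance formula of Gordin (1969). Chebyshev's inequality again shows that $\|D\|^2-\sigma^2$ is negligible. Since
$$E^*S_T(D)^2=T\|D\|^2+2\sum_{t=1}^{T-1}(T-t)\langle D,\mathsf P^tD\rangle,$$
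claim (a) follows once we prove
$$E\sum_{t=1}^T|\langle D,\mathsf P^tD\rangle|\le\Lambda/\omega. \tag{A.8}$$

(iv) *Proof of (A.8) when $A_n^L\le\sqrt n$*

Let $N_x$ be the size of the cell with context $x$, and put $M_x=\sum_{i:C_i=x}D_{i+1}$. Then
$$\|\mathsf PD\|^2=n^{-1}\sum_xM_x^2/N_x.$$
Each $M_x$ is a martingale sum, so $E\sum_xM_x^2\le\Lambda n$. The cells with $N_x<n^{1/4}$ contain at most $n^{3/4}$ positions in total. Hence $E\|\mathsf PD\|^2\le\Lambda n^{-1/4}$. As $|\langle D,\mathsf P^tD\rangle|\le\|D\|\,\|\mathsf PD\|$, this gives (A.8).

(v) *Proof of (A.8) when $A_n^L>\sqrt n$*

Put $h=\lceil L/2\rceil$. By (A2), $\theta^h\le n^{-\gamma/4}$. Let $\xi_t=\langle D,\mathsf P_\circ^tD\rangle$ for $1\le t\le T$. By (A.6),
$$|\xi_t-\langle D,\mathsf P^tD\rangle|\le\Lambda T\eta.$$
Turn the positions of one core into singletons and set $D=0$ there. The resulting quantity does not depend on that core. By (A.6), it differs from $\xi_t$ by at most $\Lambda Tb/n$. The inequality of Efron and Stein (1981) gives
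$$\operatorname{var}\xi_t\le\Lambda T^2b/n.$$
It remains to bound $E\xi_t=E[D(I_0)D(I_t)]$. Here and in the rest of this step, we average over both the independent cores and the reduced chain.

Consider a path $(i_s,\dots,i_u)$ of core positions. Its *trace* consists of the symbols in the data of the core of $i_s$ up to time $i_s$, followed by $Y_{i_{s+1}},\dots,Y_{i_u}$. For a path that the chain can take, each $C_{i_j}$ is the word of length $L$ ending at the corresponding place of the trace.

Call a path *regular* if it lies in the cores and no trace of any of its segments contains a word of length $h$ twice. Overlapping occurrences count.

Suppose that $(i_0,\dots,i_{u-1})$ is regular and that the chain can move on to the core position $i_u$. Then $i_u$ is larger than every earlier $i_s$ in the same core. Otherwise $C_{i_u-1}=C_{i_{u-1}}$ would occur twice in the trace of $(i_s,\dots,i_{u-1})$.

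Now fix core positions $i_0,\dots,i_u$, with $i_u$ larger than the earlier ones in its core and not the first position of that core. Let $\mathcal H$ be generated by the other cores and by the data of this core up to time $i_u-1$. Let $\mathcal E\in\mathcal H$ be the event that the path is possible and is regular up to $i_{u-1}$. On $\mathcal E$, the probability of the path given the data is
$$W=n^{-1}\prod_{s=0}^{u-1}N(i_s)^{-1},$$
where $N(i)$ is the size of the reduced cell of $i$. Define $W^0$ in the same way, but omit from the counts the positions $j\ge i_u$ in the core of $i_u$. Then $W^0$ is $\mathcal H$-measurable and $W\le W^0$. Equality holds unless $C_j=C_{i_s}$ for one of these $j$ and some $s<u$.

The context $C_j$ involves $k=j-i_u+1$ times after $i_u-1$. If $k\ge h$, the equality $C_j=C_{i_s}$ has conditional probability at most $\theta^h$, by (A2). If $k<h$, it would force the words of length $L-k\ge h$ ending at places $s-k$ and $u-1$ of the trace to coincide. This is impossible on $\mathcal E$.

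With $\epsilon=Tb\theta^h$, we therefore have on $\mathcal E$, for $u\le T$ and every $\mathcal H$-measurable symbol $y$,
$$E(W\mid\mathcal H)\ge(1-\epsilon)W^0,\qquad E(W1\{Y_{i_u}=y\}\mid\mathcal H)\le\theta W^0,\qquad |E(WD_{i_u}\mid\mathcal H)|\le\Lambda\epsilon W^0.$$
The last inequality uses $E(D_{i_u}\mid\mathcal H)=0$.

Let $\mathcal G_{u-1}$ be generated by $I_0,\dots,I_{u-1}$ and the data of their cores up to these positions. Sum the last three inequalities over $i_u$. On the event that the path is regular up to time $u-1$, we obtain, for $\mathcal G_{u-1}$-measurable $y$,
$$P(I_u\text{ in a core},\,Y_{I_u}=y\mid\mathcal G_{u-1})\le\frac\theta{1-\epsilon},\qquad|E(D(I_u)\mid\mathcal G_{u-1})|\le\Lambda\epsilon. \tag{A.9}$$

We next bound the probability that $(I_0,\dots,I_T)$ is not regular. A gap position is visited with probability at most $(T+1)\eta$. Otherwise, consider the first time $u$ at which regularity fails, and a segment $(I_s,\dots,I_u)$ whose trace contains a word twice. By stationarity, each pair $(s,u)$ may be shifted so that $s=0$.

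If $u=0$, the repeat lies within the data of one core. Since $I_0$ is independent of the data, (A2) bounds its probability by $4b^2\theta^h$.

If $u>0$, the path is regular up to time $u-1$. The last $h$ symbols of its trace equal those at some lag of at most $2b+T$. Fix the lag and condition successively on the shorter paths. Each symbol produced at a positive time costs a factor $\theta/(1-\epsilon)$, by (A.9). Each remaining symbol costs a factor $\theta$, by (A2). As $h\epsilon\to0$, the product is at most $2\theta^h$.

The path thus fails to be regular with probability at most $C(T\eta+T^2b^2\theta^h)$. Together with the second bound in (A.9), this gives
$$|E\xi_t|\le\Lambda(T\eta+T^2b^2\theta^h).$$
Since $T$ and $b$ are polylogarithmic and $T^2\eta\le\Lambda/\omega$, (A.8) follows.

(vi) *Rare repeats: reduction to sums over cores*

It remains to treat $\omega^{20}\le\ell\le n/\omega^{20}$. We shall not use $\delta_n$. Take $b=\lceil\ell/\omega^2\rceil$ and $q=2\omega^3$. Then
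$$b\ge\omega^{18},\qquad m\ge\omega^{20},\qquad\eta\le\Lambda\omega^{-18},\qquad T/b+1\le q.$$
Call a core *free* if it contains no repeated position. Let $F_k=\sum_{i\in K_k}f_i$. Let $G$ equal $F_k$ at the first position of each free core $K_k$, its *entrance*, and zero elsewhere.

Work on the event (A.3) and that of Proposition 2.1. The sum of $f-G$ over a whole free core is zero. A subinterval of a section meets at most two cores partially and at most $\Lambda$ cores that are not free. It also meets at most $\Lambda\omega^2$ gaps of length $\tau$, and possibly the final gap, of length at most $2b$. Hence
$$s_B(f-G)\le\Lambda\sqrt b,\qquad[f-G]\le\Lambda/\omega.$$
By (A.3) and (A.4), $|\bar G|\le\Lambda/(\omega\sqrt\ell)$. Applying (2.3) to the centred version of $f-G$, we get
$$E^*\{S_T(g)-S_T(G)\}^2\le\Lambda T/\omega. \tag{A.10}$$

After entering a free core, the chain runs through all of it. It therefore enters at most $q$ free cores in $T$ steps, and
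$$|S_T(G)|\le q\Lambda\sqrt b\le\Lambda\omega^{3/2}\sqrt T=o(\sqrt n). \tag{A.11}$$
This proves (b), with $S'=S_T(G)$.

Define $G_\circ$ in the same way for the reduced chain. It also satisfies (A.11). Let $R$ be the number of repeated gap positions. By (A.1), $ER\le\Lambda\eta n\lambda$. At most $R$ cores are free for the reduced chain but not for the original one.

By (A.6), the sums $S_T(G)$ and $S_T(G_\circ)$, each under its own chain, can be coupled to agree except with probability $3TR/n$. Their second moments, divided by $T$, thus differ by at most $\Lambda\omega^3TR/n$. This is negligible. It remains to prove (a) for $S_T(G_\circ)$ under the reduced chain, to which all terms refer from now on.

(vii) *Rare repeats: permutation of the cores*

Condition on the unordered collection $\mathcal U$ of the data of the cores. Their order is then uniformly random, and whether a core is free does not depend on this order.

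By (A.3) and Proposition 2.1, w.h.p. $\mathcal U$ has the following properties:

- $\max_k|F_k|\le\Lambda\sqrt b$;
- $|\sum_kF_k|\le\Lambda(\sqrt n+m)$;
- at most $\Lambda m/\omega^2$ cores are not free.

Let $\mu$ and $b\sigma_n^2$ be the averages of $F_k$ and $F_k^2$ over the free cores. The three properties give
$$|\mu|\le\Lambda\sqrt b/\omega^2,\qquad\Big|\sigma_n^2-(mb)^{-1}\sum_kF_k^2\Big|\le\Lambda/\omega^2.$$
We have $EF_1^2/b\to\sigma^2$, and $EF_1^4\le\Lambda b^2$ by (A.3). By Chebyshev's inequality, $\sigma_n^2-\sigma^2$ is negligible.

Let $\nu\le q$ be the number of visits to entrances of free cores at times $1,\dots,T$. The time spent in free cores differs from $\nu b$ by at most $b$. By stationarity,
$$E^*|\nu b/T-1|\le\Lambda/\omega^2. \tag{A.12}$$

Run two conditionally independent reduced chains for $T$ steps. Let $\mathcal D$ be the event that no entrance of a free core is visited more than once in total. We claim that
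$$P(\mathcal D^c\mid\mathcal U)\le C\omega^{-7}. \tag{A.13}$$
The two chains visit a common entrance with probability at most $m(T/n)^2\le C\omega^{-16}$.

For a single chain, call a time $t$ an *exit* if $J_t$ is the last position of a core. After an exit, the chain crosses a gap and enters the next core in the cyclic order. An entrance can be reached in no other way. The expected number of exits in $T$ steps is at most $q$. So, with $x=\lceil\omega^{10}\rceil$, there are more than $x$ exits with probability at most $q/x$.

Now start the chain at the entrance of a uniformly chosen core. Its moves between exits depend only on $\mathcal U$. Reveal the cyclic successor of a core only at the first exit from that core. When $j$ successors are known, the next one is uniform among $m-j-1$ possibilities. The chain therefore returns to its initial entrance within $x$ exits with probability at most $2x/m$.

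At a given time, the stationary chain is at an entrance with probability $m/n$. Summing over the $T$ times, it visits some entrance twice with probability at most $q/x+2xT/n$. This proves (A.13).

Condition further on the places occupied by the cores that are not free. The free cores are uniformly arranged over the remaining places. *This arrangement does not affect the cells, and so it is independent of the two paths.*

On $\mathcal D$, the values $F_k$ collected by the two chains are thus a sample without replacement, of size at most $2q$, from the free cores. Its law is within $Cq^2/m$ in total variation of that of a sample with replacement.

Put $\zeta=S_T(G_\circ)^2/T-\sigma_n^2$, and let $\zeta'$ be the same quantity for the second chain. By (A.11), both are bounded by $\Lambda\omega^3$. Replacing the collected values by independent draws changes $E(\zeta\zeta'\mid\mathcal U)$ by at most
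$$\Lambda\omega^6(\omega^{-7}+q^2/m)\le\Lambda/\omega.$$
After this replacement, $\zeta$ and $\zeta'$ are independent given the paths. The conditional mean of $\zeta$ is
$$\Big(\frac{\nu b}T-1\Big)\sigma_n^2+\frac{\nu(\nu-1)\mu^2}T,$$
and the last term is at most $\Lambda/\omega$. With (A.12), we conclude that
$$E\big((E^*\zeta)^2\mid\mathcal U\big)=E(\zeta\zeta'\mid\mathcal U)\le\Lambda/\omega.$$
Hence $E^*\zeta$ is negligible. Together with step (vi), this proves (a) and completes the proof. $\square$

**Proof of Corollary 3.1.** We first check that (3.1) implies (A3). If $s\ge L$, then
$$P(C_0=C_s)\le\psi\sum_x\pi(x)^2\le\psi p.$$
If $s<L$, the equality $C_0=C_s$ forces $C_0$ to be a word $x_w$ determined by $w=(Y_1,\dots,Y_s)$. Its probability is thus at most $\psi\sum_w\pi(x_w)P(w)\le\psi p$.

Condition (A2) holds because the alphabet is fixed. Martingale convergence gives $\delta_n\to0$ as $L\to\infty$.

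Let $\kappa_L=\sum_x\pi(x)^2$. By (3.1), $\psi^2\kappa_L$ is submultiplicative. Hence $H_2$ exists and $\kappa_L\ge\psi^{-2}e^{-LH_2}$. Since $\kappa_L\le\theta^L$, we have $H_2>0$.

In the first range of orders, $R_n\ge(\log n)^a$, and Theorem 2.1(i) applies. At $L=\lceil(2+\varepsilon)\log n/H_2\rceil$ we have $R_n=n^{-\varepsilon+o(1)}$, and Theorem 2.1(ii) applies. Increasing the order further creates no repeats. $\square$

**Proof of Corollary 3.2.** Let $L^*$ be the largest order with $R_n\ge(\log n)^a$. Then $L^*=O(\log n)$. By (A.2), the expected number of repeated positions at order $L^*+1$ is $O((\log n)^a)$. The number of repeated positions is nonincreasing in the order, so $P(\hat L>L^*)\to0$.

Choose $l_n\to\infty$ with $P(\hat L<l_n)\to0$. Fix $\varepsilon>0$ and apply Theorem 2.1(i) to the order in $[l_n,L^*]$ with the largest failure probability. A union bound over the $O(\log n)$ orders in this range completes the proof. $\square$

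**Proof of Corollary 3.3.** By (3.1), the conditional probability of a bin given the past is at most $C/A_n$. This gives (A2) and $p\le(C/A_n)^L$. Condition (A3) was verified above. Moreover, $L=O(\log n)$ and
$$R_n\ge n^2A_n^{-L}\ge(\log n)^a.$$
In cases (i) and (ii), approximation of $V_0$ by continuous functions of finitely many lags shows that $\delta_n\to0$. In case (ii), these can be taken to be the last $L$ lags. In case (iii), $\lambda\le np\le(\log n)^{-a}$. Theorem 2.1(i) applies in each case. $\square$
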